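# A Sharp Signal Injection Threshold for Continuous Sensorless Controller-Observers of PMSMs with Unknown Mechanical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much torque-free current injection is needed for sensorless torque regulation of a non-salient Permanent Magnet Synchronous Machine with uncertain resistance and flux. We assume known inductance, exact measurements and a constant positive torque reference. The speed is an unknown input with values in a positive interval and bounded acceleration. On the nominal machine, the torque must be exact and the injection must respect given bounds on its amplitude and first two derivatives. On all machines in some neighborhood of the nominal one, the torque must converge for every admissible speed.

We obtain an explicit threshold on the injection bounds. Below it, every controller whose response depends continuously on the speed fails, because some speed profile makes two arbitrarily close machines electrically indistinguishable forever. Above it, with an ideal current loop, a preassigned waveform gives exact regulation in finite time. Finally, with the same current loop, a controller that takes one binary decision succeeds for arbitrarily small injection bounds.

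**Keywords:** Sensorless Control · Excitation Design · Identifiability · Switching Control

## 1. Introduction

Sensorless drives for Permanent Magnet Synchronous Machines (PMSMs) infer the rotor configuration from stator voltages and currents. Their torque accuracy depends on the stator resistance and the magnet flux, which both change with temperature. In standard steady operation these two parameters cannot be separated. The usual remedy is to inject current along the flux direction, where it produces no torque [1].

Our starting point is the work of Bosso, Tilli and Conficoni [2], who combine such an injection with an observer that treats the speed as an unknown input. They prove regional practical stability when the injection is sufficiently large and fast. Without a mechanical model, however, nothing prevents the rotor from oscillating together with the injection. This raises two questions:

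- can the speed cancel the information that the injection provides, and exactly how much injection rules this out?
- can less injection be used if it is chosen by feedback?

We recall the closest results known to us. Bernard and Praly [3] fix the measured signals, assume known flux, and show under nondegeneracy conditions that at most six solutions are indistinguishable. In [4], local convergence with unknown resistance is obtained from a mechanical model with constant load. In [5], a minimum injection amplitude is derived from an error analysis, with measured speed. The recent estimator in [6] uses the fact that resistance and flux merge into one factor in steady operation, so that position can be recovered without separating them. These works do not give a necessary amount of injection for a general class of controllers.

Beyond electric drives, the search for a smallest test signal that separates models under bounded uncertainty is the subject of [7]. Switching is used in [8] to obtain identifiability of linear systems. It is also classical that discontinuous feedback can overcome topological obstructions to stabilization [9], and [10] applies this idea to the circle of rotor positions. The obstruction found here is different: it occurs in arbitrarily small neighborhoods of the nominal machine, and it disappears at an explicit excitation level.

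We answer both questions for local regulation to a constant torque, with known inductance, exact measurements, and known bounds on speed and acceleration. Continuous feedback has the same threshold as a preassigned waveform, while one binary decision removes the threshold. The negative result covers voltage-fed and current-fed controllers of any dimension. The positive results use an ideal current loop. The case of equality at the threshold is not decided.

Section 2 collects notation and two classical facts, and Section 3 states the problem. Section 4 contains the constructions and the main theorem. Section 5 evaluates the threshold for a UAV motor, and Section 6 concludes.

## 2. Notation and Useful Results

### 2.1 Notation

Planar vectors are written as complex numbers, with imaginary unit $\mathrm j$ and conjugate $\bar z$. Subscripts on $F$, $G$ and $\Pi$ denote partial derivatives. Bounds on derivatives of Lipschitz functions hold almost everywhere. Spaces of continuous signals carry the topology of uniform convergence on bounded intervals.

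### 2.2 Two Classical Facts

The Schauder–Tychonoff theorem [11] states that a continuous map from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

The Landau–Hadamard inequality states that, if $f:\mathbb R\to\mathbb R$ has Lipschitz derivative, $|f|\le W$ and $|\ddot f|\le\mu_2$, then $|\dot f|\le\sqrt{2W\mu_2}$. Indeed, expanding $f(t+\tau)-f(t-\tau)$ gives $|\dot f(t)|\le W/\tau+\mu_2\tau/2$ for all $\tau>0$.

## 3. Model Formulation and Problem Statement

We use the model of [2], written in terms of the rotor flux vector $m$:

$$
L\frac{d}{dt}i_s=-Ri_s+u_s-\dot m,\qquad \dot m=\mathrm j\omega m. \tag{1}
$$

Here $i_s,u_s$ are the stator current and voltage, $R,L$ the resistance and inductance, and $\omega$ the electrical speed. Thus $m=ce^{\mathrm j\theta}$, where $c=m(0)$ and $\theta(t)=\int_0^t\omega$, and the flux amplitude is $\varphi=|c|$. The rotor-frame currents $d,q$ and the torque are given by

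$$
i_s=(d+\mathrm jq)\frac{m}{\varphi},\qquad T_{\rm el}=\frac32p\operatorname{Im}(\bar m i_s)=\frac32p\varphi q, \tag{2}
$$

with $p$ the number of pole pairs. We call $\xi=(R,c)$ the *machine*.

**Assumption 1.** *The speed belongs to the set $\Omega$ of $A$-Lipschitz functions $[0,\infty)\to[\omega_{\min},\omega_{\max}]$, where $A>0$ and $0<\omega_{\min}<\omega_{\max}$ are known.*

This is the speed hypothesis of [2], with sign and bounds fixed and piecewise $\mathcal C^1$ relaxed to Lipschitz. The set $\Omega$ is convex, and it is compact by the Arzelà–Ascoli theorem.

**Assumption 2.** *The signals $u_s,i_s$ are measured exactly. The parameters $L,p$, a constant reference $T^*>0$ and a nominal machine $\xi_0=(R_0,c_0)$, with $\varphi_0=|c_0|>0$, are known. The actual $\xi$ and $\omega$ are unknown.*

Let $I=2T^*/(3p\varphi_0)$ be the nominal torque current. Given positive scalars $W,\mu_1,\mu_2$, let $\mathcal D$ be the set of functions $d:[0,\infty)\to\mathbb R$ with Lipschitz derivative such that

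$$
d(0)=\dot d(0)=0,\qquad |d|\le W,\qquad|\dot d|\le\mu_1,\qquad|\ddot d|\le\mu_2 .
$$

A *scheme* is a deterministic causal device that imposes one of $u_s,i_s$ and reads the other. It is *current-fed* if it imposes $i_s$. Its initialization, including $i_s(0)$, does not depend on $(\xi,\omega)$. We require that, for all $\omega\in\Omega$ and all $\xi$ in a neighborhood of $\xi_0$, exactly one pair $(u_s,i_s)$ on $[0,\infty)$ be compatible with both the device and (1).

A scheme is *$\varepsilon$-admissible* if, on the nominal machine and for every $\omega\in\Omega$, it yields $d\in\mathcal D$ and a Lipschitz $q$ with

$$
|q-I|\le\varepsilon,\qquad|\dot q|\le\varepsilon. \tag{3}
$$

It is *continuous* if the map $\omega\mapsto(d,q)$ on the nominal machine is continuous. This holds, for instance, whenever the closed loop is a locally Lipschitz differential equation.

We say that a scheme *solves the local regulation problem* if:

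- it is $0$-admissible, so that the injection never disturbs the nominal torque;
- there is a neighborhood $U$ of $\xi_0$ such that $T_{\rm el}(t)\to T^*$ for all $(\xi,\omega)\in U\times\Omega$.

## 4. The Proposed Schemes and Their Limits

### 4.1 The Threshold

Every $d\in\mathcal D$, extended by zero to negative times, satisfies

$$
|\dot d|\le\mu:=\min\{\mu_1,\sqrt{2W\mu_2}\}
$$

by Section 2.2. Define

$$
g(v)=\frac{v(1-v)}{1+v^2},\qquad h(v)=\frac{v^2+3v-2}{1+v^2},\qquad n=\min\Big\{1,\frac{\mu_2}{IA}\Big\}.
$$

The threshold for $\mu$ will be

$$
\boxed{\;\mu^*=I\,\omega_{\max}\,g(v^*),\qquad
v^*=\max\Big\{\frac{\omega_{\min}}{\omega_{\max}},\ \frac{2(2+n)}{3+\sqrt{17-4n-4n^2}}\Big\}.\;} \tag{4}
$$

The second entry of the maximum solves $h(v)=n$. The derivatives of $h$ and $g$ have the signs of $1+2v-v^2$ and $1-2v-v^2$, respectively, and $h(1/2)<0$. Hence $h$ increases on $[0,1]$, we have $v^*\in(1/2,1]$, and $g$ decreases on $[v^*,1]$. Note that $\mu^*=0$ exactly when $\mu_2\ge IA$.

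The functions $g,h$ enter through the following identities, which hold for $0<y<x$, $v=y/x$ and $\kappa=I(x+y)/(x^2+y^2)$:

$$
x(\kappa x-I)=-y(\kappa y-I)=Ix\,g(v),\qquad 3\kappa y-2I=I\,h(v). \tag{5}
$$

### 4.2 A Batch Controller-Observer

Introduce the measured signals

$$
Q(t)=\int_0^ti_s,\qquad \psi(t)=\int_0^tu_s-L\big(i_s(t)-i_s(0)\big),
$$

so that $m=c+\psi-RQ$. Given a waveform $w\in\mathcal D$ and an estimate $\hat\xi=(\hat R,\hat c)$, impose

$$
\hat m=\hat c+\psi-\hat RQ,\qquad i_s=\Big(w+\mathrm j\frac{I\varphi_0}{|\hat c|}\Big)\frac{\hat m}{|\hat c|}. \tag{6}
$$

Although $\psi$ contains $i_s$, equation (6) can be solved for $i_s$, whose coefficient has nonzero imaginary part.

Fix $t_f>0$ and a small closed ball $U$ centered at $\xi_0$. Keep $\hat\xi=\xi_0$ on $[0,t_f]$. At time $t_f$, minimize over $\xi'=(R',c')\in U$ the $L^2(0,t_f)$ norm of

$$
E_{\xi'}=|c'+\psi-R'Q|^2-|c'|^2 .
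$$

Move $\hat\xi$ linearly to the minimizer during $[t_f,2t_f]$, and then keep it constant. The residual $E_{\xi'}$ is the circle constraint used in [12]. Its squared norm is a polynomial in $\xi'$, so finitely many integrators suffice.

We say that $\omega$ *masks* $w$ on an interval if, on that interval, $s=w/\omega$ is $\mathcal C^1$ and

$$
\dot s=\kappa\omega-I\quad\text{for some constant }\kappa\in\mathbb R. \tag{7}
$$

**Lemma 1.** *Let $K\subset\Omega$ be compact, and suppose that no element of $K$ masks $w$ on $[0,t_f]$. For every sufficiently small ball $U$ there is $M>0$ such that, for all $(\xi,\omega)\in U\times K$, the minimizer is unique and*

$$
\begin{aligned}
&\hat\xi=\xi,\quad\hat m=m,\quad T_{\rm el}=T^* &&\text{for } t\ge2t_f,\\
&|d-w|+|q-I|\le M|\xi-\xi_0| &&\text{for } t\ge0 .
\end{aligned}\tag{8}
$$

*Proof.* Since $\hat m=m+(\hat c-c)-(\hat R-R)Q$, the closed loop is a linear differential equation for $Q$ with bounded coefficients. It has a unique global solution. Let

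$$
m_0=c_0e^{\mathrm j\theta},\qquad Q_0(t)=\int_0^t(w+\mathrm jI)\frac{m_0}{\varphi_0}.
$$

Gronwall's inequality gives $Q=Q_0+O(|\xi-\xi_0|)$ on $[0,t_f]$, uniformly in $\omega$.

Write $\tilde\xi=\xi'-\xi=(\tilde R,\tilde c)$, and let $\delta$ be the radius of $U$. Using $|m|=|c|$, we find on $[0,t_f]$

$$
E_{\xi'}=|m+\tilde c-\tilde RQ|^2-|c+\tilde c|^2=2\Lambda_\omega\tilde\xi+O(\delta|\tilde\xi|), \tag{9}
$$

where $\Lambda_\omega\tilde\xi=\operatorname{Re}[\bar m_0(\tilde c-\tilde RQ_0)-\bar c_0\tilde c]$.

We claim that $\Lambda_\omega$ is injective for $\omega\in K$. Suppose $\Lambda_\omega\tilde\xi\equiv0$, and set $a+\mathrm jb=\bar m_0(\tilde c-\tilde RQ_0)/\varphi_0$. Then $a$ is constant, and differentiation yields

$$
\omega b=\tilde Rw,\qquad \dot b=-a\omega-\tilde RI .
$$

If $\tilde R\ne0$, then $s=b/\tilde R$ satisfies (7) with $\kappa=-a/\tilde R$, which is excluded. Thus $\tilde R=0$, whence $b=0$, $a=0$ and $\tilde c=0$.

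By compactness of $K$ and of the unit sphere, $\|\Lambda_\omega\tilde\xi\|_{L^2}\ge\gamma|\tilde\xi|$ on $K$ for some $\gamma>0$. For small $\delta$, (9) gives $\|E_{\xi'}\|_{L^2}\ge\gamma|\xi'-\xi|$. Since $E_\xi=0$, the unique minimizer is $\xi$.

For $t\ge2t_f$ we then have $\hat m=m$, $d=w$ and $q=I\varphi_0/\varphi$, so $T_{\rm el}=T^*$. On $[0,2t_f]$, $Q$ is uniformly bounded and $|\hat\xi-\xi|\le|\xi-\xi_0|$. Hence $\hat m-m=O(|\xi-\xi_0|)$ there, and (8) follows from (6). ∎

### 4.3 An Injection That Cannot Be Masked

We use one arch of the piecewise parabolic extremal of the Landau–Hadamard inequality.

**Lemma 2.** *If $\mu>\mu^*$, there exist $w\in\mathcal D$ and $t_f>0$ such that no $\omega\in\Omega$ masks $w$ on $[0,t_f]$.*

*Proof.* Let $\tau=\mu/\mu_2$. Starting from rest, let $\ddot w$ take the values $-\mu_2,\mu_2,-\mu_2,\mu_2,-\mu_2$ on consecutive intervals of lengths

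$$
\frac{\tau}{\sqrt2},\qquad\tau+\frac{\tau}{\sqrt2},\qquad2\tau,\qquad\tau+\frac{\tau}{\sqrt2},\qquad\frac{\tau}{\sqrt2}.
$$

Let $t_f$ be their total length, and set $w=0$ afterwards. Then $|\dot w|\le\mu$ and $|w|\le\mu^2/(2\mu_2)\le W$, so $w\in\mathcal D$. On the middle interval $[t_1,t_2]$, $w$ is a positive arch that vanishes at both ends, with $\dot w(t_1)=\mu$ and $\dot w(t_2)=-\mu$.

Suppose that $\omega$ masks $w$, and let $x=\omega(t_1)$, $y=\omega(t_2)$. Differentiating $w=\omega s$ at these two zeros of $s$ gives

$$
x(\kappa x-I)=\mu,\qquad y(\kappa y-I)=-\mu. \tag{10}
$$

It follows that $\kappa=I(x+y)/(x^2+y^2)$ and $y<x$. Thus (5) applies, and $\mu=Ix\,g(v)$ with $v=y/x\ge\omega_{\min}/\omega_{\max}$.

On $(t_1,t_2)$, $s$ is positive and solves $\dot s=\kappa w/s-I$, so $s$ and $\omega$ are smooth. Let $\alpha=\dot\omega$. Differentiating $w=\omega s$ twice yields

$$
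s\dot\alpha=-\mu_2-(3\kappa\omega-2I)\alpha. \tag{11}
$$

Since $y<x$, $\alpha$ is negative somewhere. It then stays negative up to $t_2$, because (11) gives $\dot\alpha<0$ whenever $\alpha=0$.

Assume that $\mu_2>A(3\kappa y-2I)$. As $-A\le\alpha<0$ near $t_2$, the right side of (11) is bounded above there by a negative constant. Since $0<s=O(t_2-t)$, integration gives $\alpha\to-\infty$, a contradiction.

Therefore $\mu_2\le AI\,h(v)$, and so $v\ge v^*$. We conclude that $\mu=Ix\,g(v)\le\mu^*$, contrary to the hypothesis. ∎

### 4.4 Construction of Indistinguishable Machines

Equation (7) describes a loss of identifiability to first order. Below the threshold, we now construct exact ambiguities for every allowed injection. Let $\mathcal P_\varepsilon$ be the set of pairs $(d,q)$ on $\mathbb R$, with $\dot d$ and $q$ Lipschitz, that satisfy (3) and

$$
|d|\le W,\qquad|\dot d|\le\mu,\qquad|\ddot d|\le\mu_2 .
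$$

**Lemma 3.** *Let $\mu<\mu^*$. There exist $\varepsilon,\kappa>0$ such that, for every $r\in(0,\varepsilon]$, there is a continuous map $\mathcal P_\varepsilon\to\Omega\times\Omega$, $(d,q)\mapsto(\omega,\nu)$, with the following properties.*

*a) The terminal signals $(u_s,i_s)$ of the nominal machine with speed $\omega$ and currents $(d,q)$ also satisfy (1), with speed $\nu$, for the machine*

$$
\xi_r=\big(R_0+r\varphi_0,\ (1-\kappa r)c_0\big). \tag{12}
$$

*b) At every time, the torque of $\xi_r$ is lower than that of $\xi_0$ by at least $rIT^*/\omega_{\max}$.*

*c) If $(d,q)$ is periodic, so is $(\omega,\nu)$, with the same period.*

*Proof.* **Step 1: constants.** Since $\mu^*>0$, we have $v^*<1$ and $n=\mu_2/(IA)$. Choose $v$ slightly above $v^*$, then $x$ slightly below $\omega_{\max}$, so that $y=vx>\omega_{\min}$ and $Ix\,g(v)>\mu$. Take $\kappa$ as in (5), and note that $\kappa y<I<\kappa x$. As $h(v)>n$, we can choose

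$$
0<H<3\kappa y-2I,\qquad 0<A'<A,\qquad HA'>\mu_2 .
$$

With $k=1-\kappa r$, define

$$
C(s)=\sqrt{k^2-r^2s^2},\qquad B(s)=\frac{1-C(s)}{r}=\kappa+\frac{rs^2}{k+C(s)},
$$

$$
G(t,s,\nu)=C(s)\big(B(s)\nu-q(t)\big),\qquad\Pi=\nu G .
$$

Uniformly for $t\in\mathbb R$, $|s|\le W/y$ and $\nu\in[y,x]$, we have

$$
G=\kappa\nu-I+O(\varepsilon),\qquad G_\nu=\kappa+O(\varepsilon),\qquad G_s,\ G_t=O(\varepsilon).
$$

Hence, for small $\varepsilon$, the following hold on this set:

1. $\Pi(t,s,y)<-\mu$ and $\Pi(t,s,x)>\mu$;
2. $\Pi_\nu\ge H$ and $\Pi_\nu+G\ge H$;
3. $\mu_2+\sup|\Pi_t|+\sup|\Pi_sG|<HA'$;
4. $\nu G_\nu-sG_s\ge\kappa y/2$.

We will show that there is exactly one $A'$-Lipschitz function $\nu:\mathbb R\to[y,x]$ such that

$$
s=d/\nu,\qquad\dot s=G(t,s,\nu)\quad\text{for all }t. \tag{13}
$$

**Step 2: existence.** Let $Z=\{t:d(t)=0\}$. Outside $Z$, (13) is equivalent to the differential equation

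$$
s\dot\nu=\dot d-\Pi(t,s,\nu),\qquad s=d/\nu. \tag{14}
$$

Along its solutions, $\alpha=\dot\nu$ is locally Lipschitz and satisfies almost everywhere

$$
s\dot\alpha=\ddot d-\Pi_t-\Pi_sG-(\Pi_\nu+G)\alpha. \tag{15}
$$

Consider a possibly unbounded component $(t_-,t_+)$ of $\{d>0\}$, and take times $t_l\downarrow t_-$ in it. By property 1, we can choose $\nu(t_l)\in(y,x)$ so that the right side of (14) vanishes at $t_l$. Solve (14) forward from this value. The vector field points inward at $\nu=y$ and $\nu=x$, so the solution exists up to $t_+$ and stays in $[y,x]$.

By (15) and properties 2–3, $|\alpha|$ decreases whenever $|\alpha|\ge A'$. As $\alpha(t_l)=0$, the solution is $A'$-Lipschitz. A subsequence of these solutions converges locally uniformly to an $A'$-Lipschitz solution on the whole component. On a component of $\{d<0\}$, apply the same argument backward in time, from $t_l\uparrow t_+$.

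For $t\in Z$, define $\nu(t)$ as the unique root in $[y,x]$ of

$$
\Pi(t,0,\nu)=\dot d(t). \tag{16}
$$

By properties 2–3, this root is an $A'$-Lipschitz function of $t$. At a finite endpoint of a component we have $s\dot\nu\to0$, so (14) shows that $\nu$ tends to the root of (16).

Thus $\nu$ is $A'$-Lipschitz on $Z$ and on the closure of each component. Splitting any compact interval at its first and last points in $Z$, if there are any, shows that $\nu$ is $A'$-Lipschitz on $\mathbb R$. At a point of $Z$, $s=d/\nu$ has derivative $\dot d/\nu$, which equals $G(t,0,\nu)$ by (16). This proves (13).

**Step 3: uniqueness and continuity.** On $Z$, (13) forces (16). Outside $Z$, $s$ solves $\dot s=F(t,s):=G(t,s,d/s)$. For $s$ between $d/x$ and $d/y$, property 4 gives

$$
\operatorname{sgn}(d)\,F_s=\frac{sG_s-\nu G_\nu}{|s|}\le-\beta,\qquad\beta:=\frac{\kappa y^2}{2W}.
$$

On a component of $\{d>0\}$, two solutions therefore satisfy

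$$
|s_1(t)-s_2(t)|\le e^{-\beta(t-t')}|s_1(t')-s_2(t')|,\qquad t_-<t'<t .
$$

Let $t'\downarrow t_-$. If $t_-$ is finite, both solutions tend to zero. If $t_-=-\infty$, they are bounded and the exponential tends to zero. In both cases $s_1=s_2$. Components of $\{d<0\}$ are treated in reverse time. This proves uniqueness, and hence periodicity for periodic data.

If $(d_l,q_l)\to(d,q)$ in $\mathcal P_\varepsilon$, the corresponding $\nu_l$ are bounded and equi-Lipschitz. Every subsequential limit satisfies the integral form of (13), so it equals $\nu$. Thus $\nu$ depends continuously on $(d,q)$.

**Step 4: the second machine.** Set

$$
\omega=C(s)\nu+rq .
$$

This depends continuously on $(d,q)$, with $|\omega-\nu|=O(\varepsilon)$ and $|\dot\omega|\le A'+O(\varepsilon)$. For small $\varepsilon$, the restrictions of $\omega$ and $\nu$ to $[0,\infty)$ belong to $\Omega$.

Let $m=c_0e^{\mathrm j\theta}$ rotate at speed $\omega$, let $i_s=(d+\mathrm jq)m/\varphi_0$, and let $z=C(s)+\mathrm jrs$. From $C'=-r^2s/C$ and (13),

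$$
\dot z=\mathrm jr(B\nu-q)z=\mathrm j(\nu-\omega)z .
$$

Hence $m_r=zm$ has modulus $k\varphi_0$ and rotates at speed $\nu$. Moreover,

$$
\dot m_r=\mathrm j\nu zm=\mathrm j(\omega-rq+\mathrm jrd)m=\dot m-r\varphi_0i_s .
$$

Thus $(R_0+r\varphi_0)i_s+\dot m_r=R_0i_s+\dot m$, so the two machines have the same voltage.

When $d(0)=0$, we have $m_r(0)=kc_0$, as in (12). This is the only case used in Theorem 1. When $d(0)\neq0$, statement a) must be read with $c_0$ in (12) rotated by the angle $\arg z(0)=O(r)$; the resistance and flux amplitude are still those of (12).

Finally, by (2), the difference of the two torques is

$$
\frac32p\varphi_0\big(q-Cq+rsd\big)=\frac32p\varphi_0\,r\,\big(Bq+\nu s^2\big).
$$

We have $Bq=\kappa I+O(\varepsilon)$ and $\kappa>I/\omega_{\max}$. For small $\varepsilon$, the difference is therefore at least $rIT^*/\omega_{\max}$. ∎

The machine $\xi_r$ has higher resistance and lower flux than $\xi_0$, which is the direction in which heating moves these parameters.

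### 4.5 A Switching Injection

Where the injection is negative, the speed in Lemma 3 is constructed backward in time. It has to anticipate the future of the injection. A controller can exploit this by observing the rotor first and choosing that future afterwards.

Let $D=W/3$. Choose times $0<t_1<t_2<t_3<t_f$ and waveforms $w_1,w_2\in\mathcal D$ such that:

- both vanish on $[0,t_1]$, coincide on $[0,t_2]$, and equal $-2D$ at $t_2$;
- on $[t_2,t_3]$, $w_1$ increases to $-D$ and $w_2$ decreases to $-3D$;
- both are constant on $[t_3,t_f]$, where $t_f-t_3>4D\omega_{\max}/(I\omega_{\min}^2)$.

Sufficiently slow smooth transitions meet these requirements for any $\mu_1,\mu_2>0$. Define

$$
\ell(\theta)=\frac{t_2}{t_1}\theta(t_1)-\theta(t_2)-\frac{2D}{I}.
$$

This compares the lag of the rotor behind a constant-speed prediction with the angle $2D/I$.

**Lemma 4.** *There is $\eta>0$ such that every $\omega\in\Omega$ masking $w_1$ on $[0,t_f]$ has $\ell<-\eta$, and every $\omega\in\Omega$ masking $w_2$ on $[0,t_f]$ has $\ell>\eta$.*

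*Proof.* Let $\omega$ mask $w_i$. On $[0,t_1]$ we have $s=0$, so (7) forces $\omega$ to equal a constant $\omega_0$ there, with $\kappa=I/\omega_0$. Let

$$
\sigma=-\omega_0s=I(\omega_0t-\theta).
$$

Then $\sigma(t_2)-2D=I\ell$, and on $[t_2,t_f]$

$$
\sigma=\frac{\omega_0|w_i|}{\omega}>0,\qquad\dot\sigma=\frac{I\omega_0}{\sigma}\big(\sigma-|w_i|\big). \tag{17}
$$

Suppose that $i=1$ and $\ell\ge0$. Since $|w_1|\le2D$ on $[t_2,t_f]$, Gronwall's inequality applied to $\sigma-2D$ gives $\sigma\ge2D$. Hence $\dot\sigma\ge I\omega_{\min}/2$ on $[t_3,t_f]$, and $\sigma(t_f)>2D\omega_{\max}/\omega_{\min}$. But (17) gives $\sigma(t_f)\le D\omega_{\max}/\omega_{\min}$, a contradiction.

Suppose that $i=2$ and $\ell\le0$. In the same way $\sigma\le2D$, so $\dot\sigma\le-I\omega_{\min}/2$ on $[t_3,t_f]$. Then $\sigma(t_f)<0$, again contradicting (17).

Thus $\ell<0$ for speeds masking $w_1$, and $\ell>0$ for speeds masking $w_2$. Both sets of speeds are compact, being defined in $\Omega$ by the closed condition $w_i=I\omega\,(\theta/\omega(0)-t)$ on $[0,t_f]$. The existence of $\eta$ follows. ∎

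### 4.6 Main Result

**Theorem 1.** *Let Assumptions 1–2 hold, let $\mu=\min\{\mu_1,\sqrt{2W\mu_2}\}$, and let $\mu^*$ be given by (4).*

*a) If $\mu<\mu^*$, no continuous scheme solves the local regulation problem. More precisely, there exist $\varepsilon,\kappa>0$ with the following property. For every continuous $\varepsilon$-admissible scheme and every $r\in(0,\varepsilon]$, there are $\omega,\nu\in\Omega$ such that the closed-loop terminal signals of $(\xi_0,\omega)$ are also closed-loop terminal signals of $(\xi_r,\nu)$, with $\xi_r$ given by (12). The two torques differ by at least $rIT^*/\omega_{\max}$ for all $t\ge0$.*

*b) If $\mu>\mu^*$, a continuous current-fed scheme with a preassigned injection solves the problem.*

*c) For all positive $W,\mu_1,\mu_2$, the problem is solved by a current-fed scheme that chooses once between two preassigned injections.*

*In b) and c), the conclusions (8) hold, with $w$ the injection used, for all $\xi$ in a neighborhood of $\xi_0$ and all $\omega\in\Omega$. In particular, the torque and the estimates of resistance, flux and position are exact after a fixed finite time.*

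*Proof.* a) Take $\varepsilon,\kappa$ from Lemma 3 and fix $r$. For each speed in $\Omega$, run the scheme on the nominal machine. Extend the resulting currents to negative times by $d=0$ and $q=q(0)$. This defines a continuous map $\Omega\to\mathcal P_\varepsilon$, and $d(0)=0$ on its range.

Compose it with the map $(d,q)\mapsto\omega$ of Lemma 3. The composition maps $\Omega$ continuously into itself, so it has a fixed point $\omega$ by the Schauder–Tychonoff theorem. At this speed, the scheme produces precisely the currents from which $\omega$ was constructed.

By Lemma 3, the resulting pair $(u_s,i_s)$ also satisfies (1) for $(\xi_r,\nu)$, with the stated torque difference. This pair is compatible with the scheme, so it is a closed-loop solution for both machines.

If the scheme is $0$-admissible, the nominal torque equals $T^*$. The torque of $\xi_r$ then stays at or below $T^*(1-rI/\omega_{\max})$. Since $\xi_r\to\xi_0$ as $r\to0$, convergence fails in every neighborhood of $\xi_0$.

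b) Apply Lemma 1 with $K=\Omega$ and the waveform of Lemma 2. On the nominal machine, (8) gives $(d,q)=(w,I)$ for every speed. The scheme is therefore $0$-admissible and continuous.

c) Define the compact sets

$$
K_1=\{\omega\in\Omega:\ell\ge-\eta\},\qquad K_2=\{\omega\in\Omega:\ell\le\eta\}.
$$

By Lemma 4, Lemma 1 applies to both $(w_1,K_1)$ and $(w_2,K_2)$. Take a ball $U$ small enough for both, and run (6) with the common waveform up to $t_2$.

On this interval, $\hat m=c_0e^{\mathrm j\theta}+O(|\xi-\xi_0|)$ uniformly in $\omega$. After shrinking $U$, the continuous argument $\hat\theta$ of $\hat m/c_0$, with $\hat\theta(0)=0$, is well defined and satisfies $|\ell(\hat\theta)-\ell(\theta)|\le\eta$.

At time $t_2$, select $w_1$ if $\ell(\hat\theta)\ge0$, and $w_2$ otherwise. If $w_i$ is selected, then $\omega\in K_i$. The whole trajectory coincides with the one obtained by using $w_i$ from the start, so Lemma 1 gives (8). On the nominal machine $(d,q)=(w_i,I)$, so the scheme is $0$-admissible. ∎

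The constants in a) do not depend on the scheme. Taking $r=\varepsilon$ therefore gives a positive lower bound on the worst-case residual torque error over the two machines $\xi_0,\xi_\varepsilon$. No choice of gains can reduce this bound while the scheme remains continuous and $\varepsilon$-admissible. There is no conflict with [2], whose high-frequency regime has $\mu_2>IA$ and hence $\mu^*=0$.

## 5. Numerical Results

We evaluate (4) for the UAV motor of [2]; no simulation is involved. The motor has $p=12$, $\varphi_0=1.309$ mWb and load inertia $1.4\times10^{-4}$ kg m². We choose $I=5$ A and a mechanical speed range of 3500–7000 rpm. We take $A=10^4$ rad/s², which is about the electrical acceleration that $T^*$ would give to this inertia.

The injection bounds are those of a sinusoid of amplitude $W=1$ A and angular frequency $\lambda$, so that $\mu=\mu_1=W\lambda$ and $\mu_2=W\lambda^2$.

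| $\lambda/2\pi$ [Hz] | $\mu$ [A/s] | $\mu^*$ [A/s] | Continuous solution | Switching solution |
|---|---|---|---|---|
| 10 | 63 | 7930 | no | yes |
| 30 | 188 | 3550 | no | yes |
| 35 | 220 | 470 | no | yes |
| 40 | 251 | 0 | yes | yes |
| 2000 | 12566 | 0 | yes | yes |

In the first three rows, Lemma 3 shows that the sinusoid itself leaves two different machines indistinguishable under a periodic speed. The size of the ripple can be seen from an explicit solution of (7), with $\kappa=I/\omega_0$:

$$
\omega=\omega_0+\Delta\cos\lambda t,\qquad w=\frac{I\Delta}{\lambda}\,\frac{\omega}{\omega_0}\sin\lambda t .
$$

Thus a nearly sinusoidal injection of 1 A at 30 Hz is masked by a mechanical speed ripple of 30 rpm, less than 1% of the operating speed.

Conversely, suppose that a positive half-wave of $W\sin\lambda t$ is masked. The argument leading to (10) gives

$$
W\lambda=\frac{Ixy(x-y)}{x^2+y^2}\le\frac{I(x-y)}{2}\le\frac{\pi IA}{2\lambda}.
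$$

A sinusoid with $W\lambda^2>\pi IA/2$ therefore cannot be masked. With the data above, the 2 kHz frequency used in [2] meets this condition by a wide margin.

## 6. Conclusions and Future Works

For local sensorless regulation to a constant torque, an unknown speed can cancel the effect of a torque-free injection. We found the threshold below which this defeats every continuous controller. With an ideal current loop, a preassigned waveform succeeds above the threshold, and one binary decision succeeds for any positive injection bounds.

The case $\mu=\mu^*$ remains open. We have also not quantified the size of the neighborhood $U$ or the switching margin $\eta$, and both may be small. Estimating them under measurement noise and finite current-loop bandwidth is the next step toward a practical switching design.
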